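# A square-root law for the first layer of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first layer of a feed-forward neural network decides which inputs the other layers can tell apart. When every input has to be classified, its size is linear in the input dimension. We determine its size when only $N$ inputs have to be classified. Suppose that inputs have $k$ terms with $n$ equally spaced values, and that the first layer applies a monotone activation with $V$ values. For $N$ superpolynomial and subexponential in $k$, we prove that

$$(1+o(1))\,\frac{n-1}{V-1}\sqrt{\frac{3}{2\pi}\,k\,\ln N\,\ln\frac{k}{\ln N}}$$

first-layer units are sufficient, and in the worst case necessary, for classifying $N$ inputs with vanishing error. The lower bound holds for two categories and arbitrary upper layers. The upper bound is attained by a random layer that does not depend on the data. We also determine how the formula changes when the inputs are separated by a growing distance, and we solve the errorless problem up to logarithmic factors.

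**Keywords** Neural networks · Memorization · Threshold functions · Noise sensitivity

**Mathematics Subject Classification (2020)** 68T07 · 68Q32 · 94A17

## 1 Introduction

The number of units that a neural network needs in order to fit $N$ labelled inputs has been studied since the work of Cover [4] and Baum [2]. Depth can reduce this number considerably [13, 15]. However, no upper layer can separate two inputs that the first layer has merged. The size of the first layer is therefore a cost that depth does not remove.

Grillo [6] called this size the *base* of the network. He studied it for inputs with $k$ terms, each taking $n$ equally spaced values, and for units that represent $V$ different outputs. In his model every input has a category, and categories are constant on taxicab balls of a fixed radius $\beta$. The resulting base is $\Theta(k)$. That paper asks how the base depends on the size of the domain for a partial function, and whether tight bounds are possible when $\beta$ grows with $k$. The first question matters because a data set usually occupies a tiny part of the input space.

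The known bounds for a domain of $N$ inputs are far apart. For binary inputs, Melkman et al. [9] separate all the inputs with $O(\sqrt k\ln N)$ threshold units. Rajput et al. [13] use $O(\delta^{-1}\ln N)$ units for points of the unit ball at mutual distance at least $\delta$, which gives the same bound on a grid. They also prove a lower bound $\Omega(\delta^{-1/2}/\ln(1/\delta))$ on the sphere. On the cube, counting outputs gives $\Omega(\ln N)$, and O'Neil's bound on the edges cut by one hyperplane [11] leads to $\Omega(\sqrt k)$. For $N=e^{\sqrt k}$, for example, these results only place the base between $\sqrt k$ and $k$.

This work determines the base, including its leading constant. Assume that $\ln k=o(\ln N)$, $\ln N=o(k)$ and $\beta=o(\ln N)$. For $N$ inputs at mutual taxicab distance greater than $2\beta$, the worst-case base with vanishing error is

$$(1+o(1))\,\frac{n-1}{V-1}\,\sqrt{\frac{3k}{2\pi(t+\beta)}}\;\ln N,\qquad t\sim\frac{\ln N}{\ln(k/\ln N)}. \tag{1}$$

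The case $\beta=0$ puts no restriction on the inputs and gives the formula in the abstract. In the example above, the answer for threshold units is $(1+o(1))\sqrt{3/(4\pi)}\,k^{3/4}\sqrt{\ln k}$. The results have the following consequences.

1. With a fixed error in $(0,1/2)$, the relation between dimension and base is linear exactly when the domain is exponentially large.
2. Precision can be exchanged for units at an exact rate: a unit with $V$ outputs is worth $V-1$ threshold units.
3. Separation has no asymptotic effect while $\beta=o(t)$. Beyond $t$, the base decreases like $\beta^{-1/2}$.
4. In the worst case, a trained first layer has no asymptotic advantage over a suitable random one.

A secondary contribution consists of two tools. The first is an entropy version of Peres's theorem that a threshold function changes with probability $O(\sqrt\rho)$ under noise of rate $\rho$ [12]. That theorem bounds the conditional entropy of the noisy output by $O(\sqrt\rho\ln(1/\rho))$. We remove the logarithm and find the constant. We apply this to clusters around random centers, a type of instance used on the sphere in [13]. The second tool gives every data point a short list of hubs, so that any two nearby points have a common hub between them. It combines hub labels [3] with the halving algorithm of online learning [8]. Both bounds lead to the logistic distribution, which explains the constant in (1).

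Section 2 formulates partial classification tasks and proves two combinatorial lemmas. Section 3 describes the networks and measures the information that first-layer units extract. Section 4 contains the theorems, and Section 5 discusses their scope and what remains open.

## 2 A model for partial learning tasks

Fix $n\ge2$. After an affine change of scale, which the weights can absorb, the values of an input term form the set $A=\{-\frac{n-1}2,-\frac{n-1}2+1,\dots,\frac{n-1}2\}$. The input space is $S=A^k$, with the taxicab distance $d_1(x,y)=\sum_i|x_i-y_i|$.

**Definition 1** A *task* is a function $f:D\to T$, where $D\subseteq S$ and $T$ is a set of categories. A network *approximates $f$ within error $\varepsilon$* if its output differs from $f$ on at most $\varepsilon|D|$ elements of $D$.

**Definition 2** Let $\beta\ge0$ be an integer. A set $D\subseteq S$ is *$\beta$-separated* if $d_1(y,y')>2\beta$ for all distinct $y,y'\in D$.

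Every set is $0$-separated. The balls of radius $\beta$ around the points of a $\beta$-separated set are disjoint. Thus a task on such a set is the restriction to the centers of a $\beta$-regular function in the sense of [6].

For domains with at most $N$ elements, we write

$$L=\ln N,\qquad \ell=\ln(k/L),\qquad t=\lceil L/\ell\rceil,\qquad \tau=t+\beta. \tag{2}$$

Roughly, $t$ is the radius of a ball that contains $N$ inputs.

**Definition 3** A sequence of parameters $(k,N,\beta)$ with $k\to\infty$ is *admissible* if $\ln k=o(L)$, $L=o(k)$ and $\beta=o(L)$.

For admissible parameters we eventually have $L/\ell\le\tau\le L$, and

$$\ell\to\infty,\qquad t\to\infty,\qquad t\ell\sim L,\qquad \tau=o(L),\qquad \ln(k/\tau)\sim\ell. \tag{3}$$

Let $\mathrm{vol}(r)$ be the number of vectors of $\mathbb Z^k$ with taxicab norm at most $r$. For integers $1\le r\le k$,

$$\mathrm{vol}(r)\le 2^r\binom{k+r}{r}\le\left(\frac{4ek}{r}\right)^r. \tag{4}$$

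**Lemma 1** *Let the parameters be admissible, and let $D$ be $\beta$-separated with $|D|\le N$. The number of elements of $D$ within an integer distance $d$ of an input $x$ is at most*

$$\exp\big(\min(1,d/\tau)L+o(L)\big),$$

*uniformly in $D$, $x$ and $d$.*

*Proof* We may assume $d<\tau$. Move each of these elements $\beta$ steps towards $x$ along a shortest path, stopping if $x$ is reached. By separation, the resulting inputs are distinct. They lie within distance $r=\max(0,d-\beta)\le td/\tau$ of $x$. If $r=0$, there is at most one of them. Otherwise, (3) and (4) give

$$\ln \mathrm{vol}(r)\le r\ln\frac k\tau+r\ln\frac{4e\tau}{r}\le\frac d\tau\, t\ln\frac k\tau+4\tau=\frac d\tau L+o(L).\qquad\square$$

We say that $x$ is *between* $y$ and $y'$ if $x_i\in\{y_i,y_i'\}$ for all $i$. In that case $y-x$ and $y'-x$ have disjoint supports, and $d_1(y,y')=d_1(x,y)+d_1(x,y')$. The bound in the next lemma does not depend on $k$.

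**Lemma 2** *Let $D\subseteq S$ with $|D|\le N$, and let $r\ge1$ be an integer. There are sets of hubs $\mathcal H(y)\subseteq S$, for $y\in D$, with*

$$|\mathcal H(y)|\le\left(2en\Big(1+\frac{\log_2N}{r}\Big)\right)^r, \tag{5}$$

*such that any $y,y'\in D$ with $d_1(y,y')\le r$ have a hub $x\in\mathcal H(y)\cap\mathcal H(y')$ between them. In particular, $r=o(L)$ implies $|\mathcal H(y)|\le e^{o(L)}$.*

*Proof* Let $D^+$ be the set of inputs that lie between two elements of $D$ at distance at most $r$. Then $|D^+|\le2^rN^2$. For every prefix $(x_1,\dots,x_{i-1})$, order the values $a\in A$ by decreasing number of elements of $D^+$ that begin with $(x_1,\dots,x_{i-1},a)$. Break ties by a fixed rule.

Given $y,y'\in D$ at distance at most $r$, construct $x$ from left to right. Let $x_i$ be whichever of $y_i,y_i'$ comes first in the order attached to $(x_1,\dots,x_{i-1})$. This rule is symmetric in $y,y'$, and $x\in D^+$. Let $\mathcal H(y)$ be the set of all the inputs $x$ obtained as $y'$ varies.

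Call position $i$ *marked* if $y_i$ is not the first element of $A$ in the order attached to $(x_1,\dots,x_{i-1})$. At an unmarked position, $x_i=y_i$. At a marked position with $x_i=y_i$, the number of elements of $D^+$ that extend the current prefix is at least halved. Since $x\in D^+$, this happens at most $r+2\log_2N$ times. There are also at most $r$ positions with $x_i\ne y_i$. Hence at most $J=\lfloor 2r+2\log_2N\rfloor$ positions are marked.

Number the marked positions $1,2,\dots$ from left to right. Record the numbers of those with $x_i\neq y_i$, together with the values $x_i$. This record and $y$ determine $x$, because $y_i$ and the part of $x$ already reconstructed tell us whether $i$ is marked. There are at most $\sum_{j\le r}\binom Jjn^j\le(enJ/r)^r$ records. $\square$

## 3 Considerations about the first layer

Fix a monotone step function $\mathbf a:\mathbb R\to\mathbb R$ with $V\ge2$ values and jumps at $\theta_1<\dots<\theta_{V-1}$. A *unit* computes $\mathbf a(w\cdot x+b)$, with arbitrary real weights and bias. Threshold units are the case $V=2$. Quantized sigmoid and ReLU units are also included. On $S$, the output of a unit is determined by $V-1$ *threshold functions*, that is, functions of the form $\mathbf 1\{w\cdot x\ge\theta\}$. All implicit constants may depend on $n$ and $\mathbf a$.

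**Definition 4** A *network with base $m$* is a function $\psi\circ\Phi$, where the first layer $\Phi$ consists of $m$ units and $\psi$ is arbitrary. We denote by $B_\varepsilon(k,N,\beta)$ the least $m$ such that every task $f:D\to\{0,1\}$, with $D$ $\beta$-separated and $|D|\le N$, is approximated within error $\varepsilon$ by some network with base $m$.

Since $\Phi$ has a finite range, $\psi$ can always be implemented by layers of threshold units. We will compare $B_\varepsilon$ with

$$m^*=\frac{n-1}{V-1}\sqrt{\frac{3k}{2\pi\tau}}\;L. \tag{6}$$

For admissible parameters, $m^*=O(\sqrt{kL\ell})=o(k)$.

Entropy, denoted by $H$, is measured with natural logarithms, and $H_2(p)=-p\ln p-(1-p)\ln(1-p)$. A random variable is *logistic* if its distribution function is $F(z)=1/(1+e^{-z})$. It is then symmetric, its variance is $\pi^2/3$, and its density is $F'=F(1-F)$. The following lemma collects known facts about this distribution. See [7] for the extremal property behind (b), and [1] for (c).

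**Lemma 3** *Let $\Lambda$ be logistic.*

(a) *Every event $E$ satisfies $\mathbb E[\Lambda\mathbf 1_E]\le H_2(\mathbb P(E))$, with equality if $E=\{\Lambda>z\}$.*

(b) *Every random variable $Z$ with finite variance satisfies $\mathbb E[Z\Lambda]\le\int_{\mathbb R}H_2(\mathbb P(Z>v))\,dv$.*

(c) *For each integer $\tau\ge1$ there is a mixture $\nu_\tau$ of centered Gaussian distributions, with variance $\pi^2/(3\tau)$, such that the sum of $\tau$ independent samples of $\nu_\tau$ is logistic.*

*Proof* Among events of probability $p$, an upper tail of $\Lambda$ maximizes $\mathbb E[\Lambda\mathbf 1_E]$. The maximum is $\int_{1-p}^1\ln\frac{u}{1-u}\,du=H_2(p)$, which proves (a).

For (b), write $Z=\int(\mathbf 1\{Z>v\}-\mathbf 1\{0>v\})\,dv$, and use (a) and $\mathbb E\Lambda=0$.

For (c), the characteristic function of $\Lambda$ is $\pi\zeta/\sinh(\pi\zeta)=\prod_{j\ge1}(1+\zeta^2/j^2)^{-1}$. Take a centered Gaussian with random variance $\sum_j2G_j/j^2$, where the $G_j$ are independent gamma variables with shape $1/\tau$ and scale $1$. Its characteristic function is $\prod_j(1+\zeta^2/j^2)^{-1/\tau}$. $\square$

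We first bound what a threshold function can reveal about a small perturbation of a random input. For small $\rho>0$, put $\alpha=1/\ln(1/\rho)$. Let $\mu$ be the distribution on $A$ with mass $\alpha$ on each of the $n-2$ inner values and mass $\mu_0=(1-(n-2)\alpha)/2$ on each extreme value.

**Definition 5** A *$\rho$-noisy pair* is a random $(X,Y)\in S^2$ whose coordinate pairs $(X_i,Y_i)$ are independent and distributed as follows. Both marginals are $\mu$. Each ordered pair of consecutive values has probability $\rho/(2(n-1))$. With the remaining probability, $X_i=Y_i$.

The pair $(X,Y)$ has the same distribution as $(Y,X)$. Each coordinate of $\xi=Y-X$ equals $1$ or $-1$ with probability $\rho/2$ each, and is $0$ otherwise. Given $X_i$, or given $Y_i$, the probability of $\xi_i\ne0$ is at most $\rho/\alpha$. For $n=2$, this is the usual noise on the uniform cube.

**Lemma 4** *Let $(X,Y)$ be a $\rho$-noisy pair. As $\rho\to0$, uniformly over $k$ and all threshold functions $h$,*

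$$H(h(Y)\mid X)\le\frac{1+o(1)}{n-1}\sqrt{\frac{2\pi\rho}{3}}. \tag{7}$$

*Proof* Write $h(x)=\mathbf 1\{w\cdot x\ge\theta\}$, $Z=w\cdot\xi$, $\delta=h(Y)-h(X)$ and $\lambda=3\rho/\alpha$.

*Step 1: the noise is nearly independent of each endpoint.* Let $\phi$ be a function of $\xi_i$ with mean zero. Since $\phi-\phi(0)$ vanishes when $\xi_i=0$, the Cauchy–Schwarz inequality gives

$$\mathrm{Var}\,\mathbb E[\phi\mid Y_i]\le\frac\rho\alpha\,\mathbb E(\phi-\phi(0))^2=\frac\rho\alpha\big(\mathbb E\phi^2+\phi(0)^2\big)\le\lambda\,\mathbb E\phi^2.$$

Now let $\phi$ be a function of $\xi$, with orthogonal decomposition $\phi=\sum_{I\subseteq\{1,\dots,k\}}\phi_I$ [10, Section 8.3]. Conditional expectation given $Y$ is the tensor product of the one-coordinate operators. Therefore the functions $\mathbb E[\phi_I\mid Y]$ are orthogonal, and

$$\|\mathbb E[\phi_I\mid Y]\|_2^2\le\lambda^{|I|}\|\phi_I\|_2^2. \tag{8}$$

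The same holds with $X$ in place of $Y$.

*Step 2: a weighted noise sensitivity bound.* Suppose that $\phi(-\xi)=-\phi(\xi)$. Then $\phi_\emptyset=0$ and $\phi_{\{i\}}=c_i\xi_i$, where $c_i=\mathbb E[\phi\mid\xi_i=1]$ and $\rho\sum_ic_i^2\le\|\phi\|_2^2$. Exchanging $X$ and $Y$, and then applying (8) to the terms with $|I|\ge2$, we get

$$\mathbb E[\delta\phi]=\mathbb E[(2h(Y)-1)\phi]\le\mathbb E\big|\mathbb E[\phi\mid Y]\big|\le\mathbb E\Big|\sum_ic_i\,\mathbb E[\xi_i\mid Y_i]\Big|+\lambda\|\phi\|_2.$$

The variable $\mathbb E[\xi_i\mid Y_i]$ is zero at the inner values and is $\pm\rho/(2(n-1)\mu_0)$ at the two extreme values. So the last sum has variance at most $\rho\|\phi\|_2^2/(2\mu_0(n-1)^2)$.

By the mean central limit theorem [5], a sum of independent centered variables bounded by $b$, with total variance $s^2$, has expected absolute value at most $s\sqrt{2/\pi}+b$. Since $2\mu_0\to1$ and $\lambda=o(\sqrt\rho)$, we obtain

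$$\mathbb E[\delta\phi]\le\frac{1+o(1)}{n-1}\sqrt{\frac{2\rho}{\pi}}\,\|\phi\|_2+O\big(\rho\max_i|c_i|\big). \tag{9}$$

*Step 3: entropy as a correlation.* Let $U$ be uniform on $(0,1)$ and independent of $(X,Y)$. On the event $Z=z$, define

$$\Lambda=F^{-1}\big(\mathbb P(Z<z)+U\,\mathbb P(Z=z)\big).$$

Then $\Lambda$ is logistic. Since $Z$ is symmetric, replacing $(\xi,U)$ by $(-\xi,1-U)$ changes the sign of $\Lambda$. Thus $\phi=\mathbb E[\Lambda\mid\xi]$ is odd. It has $\|\phi\|_2\le\pi/\sqrt3$, and Lemma 3(a), applied to $\pm\Lambda$, gives $|c_i|=O(\ln(1/\rho))$. We apply (9) to this function and to $\operatorname{sgn}Z$. As $\delta\operatorname{sgn}Z=|\delta|$, this yields

$$\mathbb E[\delta\Lambda]\le\frac{1+o(1)}{n-1}\sqrt{\frac{2\pi\rho}3},\qquad\mathbb E|\delta|=O(\sqrt\rho). \tag{10}$$

The conditional distribution function $F_X(z)=\mathbb P(\Lambda\le z\mid X)$ is continuous. Hence $\Lambda'=F^{-1}(F_X(\Lambda))$ is logistic conditionally on $X$. Given $X$, the event $h(Y)=1$ is an upper tail of $Z$. Up to a null set, it is therefore an upper tail of $\Lambda$ and of $\Lambda'$. Lemma 3(a) and $\mathbb E[\Lambda'\mid X]=0$ give $H(h(Y)\mid X)=\mathbb E[\delta\Lambda']$. With $\eta=\rho^{1/4}$, it follows that

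$$H(h(Y)\mid X)\le\mathbb E[\delta\Lambda]+\eta\,\mathbb E|\delta|+\mathbb E\big(|\Lambda'-\Lambda|-\eta\big)_+ . \tag{11}$$

*Step 4: the last term is negligible.* We have

$$\mathbb E(\Lambda'-\Lambda-\eta)_+=\int_{\mathbb R}\mathbb P(\Lambda\le z,\ \Lambda'>z+\eta)\,dz.$$

The integrand is at most $e^{-|z|}$, because both variables are logistic.

For a second bound, notice that the event implies $F(z+\eta)<F(\Lambda')\le F_X(z)$, and that $F(\Lambda')$ is uniform given $X$. Also, $\mathbb EF_X(z)=F(z)$, and (8) applied to $\mathbb P(\Lambda\le z\mid\xi)$ gives $\mathrm{Var}\,F_X(z)\le\lambda F'(z)$. Finally, $|(\ln F')'|\le1$ gives $F(z+\eta)-F(z)\ge\eta F'(z)/4$. Using $(a-b)_+\le a^2/(4b)$ for $b>0$, we bound the integrand by

$$\mathbb E\big(F_X(z)-F(z+\eta)\big)_+\le\frac{\mathrm{Var}\,F_X(z)}{4(F(z+\eta)-F(z))}\le\frac\lambda\eta.$$

The integral of $\min(e^{-|z|},\lambda/\eta)$ is $O(\rho^{3/4}\ln^2(1/\rho))=o(\sqrt\rho)$. The same argument for $-\Lambda$ and $-\Lambda'$ bounds $\mathbb E(\Lambda-\Lambda'-\eta)_+$. Now (10) and (11) imply (7). $\square$

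Next we construct units that attain this rate. For admissible parameters, put

$$\sigma^2=\frac{\pi^2(n-1)^2k}{12\tau},$$

so that $\sigma\to\infty$.

**Definition 6** A *logistic unit* is the random unit $u(x)=\mathbf a\big(\sigma^{-1/4}(w\cdot x+b)\big)$, where $w_1,\dots,w_k,b$ are independent, each $w_i$ has distribution $\nu_\tau$, and $b$ is a centered Gaussian with variance $\sigma$.

The name refers to the weights. The activation is still $\mathbf a$. The proof of the next lemma follows the threshold decoding argument of information theory [14], with a hub $x$ acting as side information.

**Lemma 5** *Fix $C>1$ and $0<\eta\le1/20$. There is $c>0$ such that the following holds for admissible parameters and large $k$. Let $x,y\in S$ satisfy $\tau/C\le d_1(x,y)\le C\tau$, and put $\kappa=\min(1,d_1(x,y)/\tau)$. Let $Q$ be a set of at most $e^{(1+\eta)\kappa L}$ inputs $y'$ such that $x$ is between $y$ and $y'$, and $d_1(x,y')\le C\tau$. If $\Phi$ consists of $m\ge(1+8\eta)m^*$ independent logistic units, then*

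$$\mathbb P\big(\Phi(y')=\Phi(y)\text{ for some }y'\in Q\big)\le2e^{-cL}.$$

*Proof* All the estimates below are uniform in $x,y,y'$. Consider one unit $u$ and one $y'\in Q$, and put

$$W=w\cdot x+b,\qquad Z=w\cdot(y-x),\qquad Z'=w\cdot(y'-x).$$

The variables $Z$ and $Z'$ are independent and have variance $O(1)$. The variable $W$ is a mixture of centered Gaussians, and its variance is at most $\sigma^2+\sigma$. By Jensen's inequality, its density $p$ at zero is at least $(2\pi(\sigma^2+\sigma))^{-1/2}$. By (6), this means that

$$(V-1)\frac{\pi^2}{3}\,p\ge(1-o(1))\frac{L}{m^*}. \tag{12}$$

Let $R$ be a large constant, chosen below. Let $I$ be the union of the intervals $[\sigma^{1/4}\theta_j-R,\ \sigma^{1/4}\theta_j+R]$, which are disjoint for large $k$. We claim that, uniformly over measurable functions $\varphi$ with $|\varphi|\le e^R$,

$$\mathbb E\big[\mathbf 1\{W\in I\}\varphi(W,Z,Z')\big]=p\left(\int_I\mathbb E\varphi(v,Z,Z')\,dv+o(1)\right). \tag{13}$$

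To see this, write $W=W_0+W_1$, where $W_1$ is the sum of $w_ix_i$ over the coordinates with $y_i\neq y_i'$. Then $\mathbb EW_1^2=O(1)$, and $W_0$ is independent of $(W_1,Z,Z')$. Moreover, $W_0$ is a mixture of centered Gaussians with variances at least $\sigma$. So its density $p_0$ satisfies $0\le1-p_0(v)/p_0(0)\le v^2/(2\sigma)$. For $v\in I\cup\{0\}$, it follows that

$$\mathbb E\left|\frac{p_0(v-W_1)}{p_0(0)}-1\right|=O(\sigma^{-1/2}).$$

Taking $v=0$ gives $p\sim p_0(0)$. The left side of (13) equals $\int_I\mathbb E[p_0(v-W_1)\varphi(v,Z,Z')]\,dv$, so the claim follows.

For each value $\omega$ of $\mathbf a$, let $q_v(\omega)=\mathbb P\big(\mathbf a(\sigma^{-1/4}(v+Z))=\omega\big)$. Define $q'_v$ in the same way from $Z'$. Give the unit the score

$$\gamma=\mathbf 1\{W\in I\}\,\min\big(R,\,-\ln q_W(u(y))\big),$$

which does not depend on $y'$. For each $v$ we have $\sum_\omega q_v(\omega)q'_v(\omega)\min(e^R,1/q_v(\omega))\le1$. Hence (13) and the independence of $Z,Z'$ give

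$$\mathbb E\big[e^\gamma\mathbf 1\{u(y')=u(y)\}\big]\le1+\mathbb E\big[\mathbf 1\{W\in I\}\big(e^\gamma\mathbf 1\{u(y')=u(y)\}-1\big)\big]\le1+o(p). \tag{14}$$

We now bound the mean score. Choose $\tau$ coordinates with the largest values of $|y_i-x_i|$. Let $\Lambda$ be the sum of $\pm w_i$ over these coordinates, using the sign of $y_i-x_i$, or $+$ if it is zero. Then $\Lambda$ is logistic. The chosen values $|y_i-x_i|$ add up to at least $\kappa\tau$, so Lemma 3(b) gives

$$\int_{\mathbb R}H_2(\mathbb P(Z>v))\,dv\ge\mathbb E[Z\Lambda]\ge\kappa\,\frac{\pi^2}3.$$

By Chebyshev's inequality, the range $|v|>R$ contributes $O(R^{-1}\ln R)$ to this integral.

On the $j$-th interval of $I$, the entropy of $q_v$ is at least $H_2(\mathbb P(v+Z>\sigma^{1/4}\theta_j))$. Truncating $-\ln q_v$ at $R$ lowers its mean by at most $Ve^{-R}$. Therefore (13) gives

$$\mathbb E\gamma\ge p\,(V-1)\big(\kappa\pi^2/3-O(R^{-1}\ln R)-o(1)\big).$$

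Since $\kappa\ge1/C$, we can fix $R$ so that, for large $k$,

$$\mathbb E\gamma\ge(1-\eta)(V-1)\frac{\pi^2}3\,\kappa p. \tag{15}$$

Let $\Gamma$ be the sum of the scores of the $m$ units, and put $\Gamma_0=m(V-1)\pi^2\kappa p/3$. By (12), $\Gamma_0\ge(1+7\eta)\kappa L$. The scores are independent and lie in $[0,R]$, so (15) and Chernoff's bound give

$$\mathbb P\big(\Gamma<(1-2\eta)\Gamma_0\big)\le e^{-\eta^2\Gamma_0/(2R)}.$$

For each $y'\in Q$, Markov's inequality and (14) give

$$\mathbb P\big(\Gamma\ge(1-2\eta)\Gamma_0,\ \Phi(y')=\Phi(y)\big)\le e^{-(1-2\eta)\Gamma_0}(1+o(p))^m\le e^{-(1-3\eta)\Gamma_0}\le e^{-(1+2\eta)\kappa L}.$$

Summing over $Q$ proves the lemma with $c=\min(\eta,\eta^2/(2R))/C$. $\square$

Very close and very distant pairs will be handled by ordinary random hyperplanes, as in [13]. A *Gaussian unit* is $\mathbf a(\theta_1+g\cdot x+g_0\sqrt k)$, where $(g,g_0)$ is a standard Gaussian vector in $\mathbb R^{k+1}$.

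**Lemma 6** *A Gaussian unit takes different values on $y,y'\in S$ with probability at least $\sqrt{d_1(y,y')/k}\,/(\pi n^2)$.*

*Proof* The probability is at least $\vartheta/\pi$, where $\vartheta$ is the angle between $(y,\sqrt k)$ and $(y',\sqrt k)$. These vectors have length at most $n\sqrt k$. They span a parallelogram of area at least $\sqrt k\,\|y-y'\|_2\ge\sqrt{k\,d_1(y,y')}$, because $y-y'$ is an integer vector. Hence $\vartheta\ge\sin\vartheta\ge\sqrt{d_1(y,y')/k}\,/n^2$. $\square$

## 4 Results

We begin with the lower bound. The difficult task consists of polynomially many clusters of radius about $\tau$. The first layer needs about $L$ units of entropy to identify an input inside its cluster, and Lemma 4 limits the contribution of each threshold.

**Theorem 1** *For admissible parameters, uniformly in $0\le\varepsilon\le1/2$,*

$$B_\varepsilon(k,N,\beta)\ge(1-2\varepsilon-o(1))\,m^*.$$

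*Proof* Let $m=B_\varepsilon(k,N,\beta)$. We may assume $m\le m^*\le k$. There are at most $2\sum_{i\le k}\binom{n^k-1}{i}=e^{O(k^2)}$ threshold functions on $S$ [4]. So there are $e^{O(k^3)}$ first layers $\Phi$ with $m$ units, regarded as maps on $S$.

Fix $0<\eta<1/2$, and put

$$\rho=(1+\eta)\tau/k,\qquad M=k^4,\qquad K=\lfloor N/M\rfloor.$$

Let $(X,Y)$ be a $\rho$-noisy pair. Draw independent centers $X^1,\dots,X^M$ distributed as $X$. For each center, draw $K$ independent samples from the conditional distribution of $Y$ given $X=X^i$. Give every sample an independent uniform label in $\{0,1\}$.

*Every network makes many errors.* For a first layer $\Phi$, define

$$\mathcal C_\Phi(x)=\{\omega:\mathbb P(\Phi(Y)=\omega\mid X=x)\ge k/K\},\qquad r_\Phi(x)=\mathbb P\big(\Phi(Y)\notin\mathcal C_\Phi(x)\mid X=x\big).$$

Then $|\mathcal C_\Phi(x)|\le K/k$. The layer $\Phi$ is determined by $m(V-1)$ threshold functions, and $\ln(K/k)\sim L$. Markov's inequality, subadditivity of entropy and Lemma 4 give, for large $k$,

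$$\mathbb E\,r_\Phi(X)\le\frac{H(\Phi(Y)\mid X)}{\ln(K/k)}\le(1+o(1))\sqrt{1+\eta}\,\frac m{m^*}\le\frac m{m^*}+\eta.$$

By Hoeffding's inequality, with probability at least $1-e^{O(k^3)-2\eta^2M}=1-o(1)$, every $\Phi$ satisfies

$$\frac1M\sum_ir_\Phi(X^i)\le\frac m{m^*}+2\eta. \tag{16}$$

Condition on such centers. Fix $\Phi$ and a function $\psi:\bigcup_i\mathcal C_\Phi(X^i)\to\{0,1\}$. For a sample $y$ of cluster $i$, consider the event that $\Phi(y)\in\mathcal C_\Phi(X^i)$ and the label of $y$ differs from $\psi(\Phi(y))$. These events are independent, with probabilities $(1-r_\Phi(X^i))/2$. By (16) and Hoeffding's inequality, at least

$$\left(\frac12\Big(1-\frac m{m^*}\Big)-2\eta\right)MK \tag{17}$$

of them occur, except with probability $e^{-2\eta^2MK}$. There are at most $e^{O(k^3)}2^{MK/k}$ choices of $(\Phi,\psi)$. Thus, with probability $1-o(1)$, every network with base $m$ misclassifies at least the number (17) of samples.

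*Most samples are separated.* For a sample, let $J$ be the set of coordinates where it differs from its center. Call the sample *typical* if $(1+\eta/2)\tau\le|J|\le2\tau$. Without conditioning, $|J|$ is binomial with mean $(1+\eta)\tau\to\infty$. So a sample is typical with probability $1-o(1)$.

Suppose that two typical samples of one cluster, with sets $J$ and $J'$, are at distance at most $2\beta$. Then $|J\triangle J'|\le2\beta$, so

$$|J\cap J'|\ge(1+\eta/2)\tau-\beta\ge(1+\eta/2)t.$$

Given the center and the first sample, the coordinates belong to $J'$ independently, each with probability at most $\rho/\alpha$. By (3), $\ln(\alpha/\rho)\sim\ell$. The probability of such an intersection is therefore at most

$$2^{2\tau}(\rho/\alpha)^{(1+\eta/2)t}=e^{-(1+\eta/2-o(1))L}=o(1/N).$$

Samples of different clusters are independent, and no input has probability above $2^{-k}$. They are within distance $2\beta$ with probability at most $\mathrm{vol}(2\beta)2^{-k}=o(1/N)$.

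Delete the samples that are not typical, and then both members of every remaining pair at distance at most $2\beta$. The expected deleted fraction is $o(1)$. So, with probability $1-o(1)$, at most $\eta MK$ samples are deleted.

The remaining samples form a task on a $\beta$-separated domain with at most $MK\le N$ elements. Some network with base $m$ approximates it within error $\varepsilon$. By (17), $\varepsilon\ge\frac12(1-m/m^*)-3\eta$. Hence $m\ge(1-2\varepsilon-6\eta)m^*$, and $\eta$ is arbitrary. $\square$

The next theorem shows that no domain is asymptotically harder than this one, whatever the number of categories.

**Theorem 2** *Fix $0<\eta\le1/20$, and let the parameters be admissible with $k$ large. Let $\Phi$ consist of $\lceil(1+8\eta)m^*\rceil$ logistic units and $\lceil\eta m^*\rceil$ Gaussian units, all independent. For every $\beta$-separated $D$ with $|D|\le N$, with probability at least $1-1/k$, the layer $\Phi$ is injective on a subset of $D$ with at least $(1-1/k)|D|$ elements.*

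*Consequently, every task on such a domain is approximated within error $1/k$ by a network with base $(1+o(1))m^*$.*

*Proof* By Lemma 6 and (6), there is a constant $c_1>0$, depending on $\eta$, such that

$$\mathbb P(\Phi(y)=\Phi(y'))\le\exp\Big(-c_1L\sqrt{d_1(y,y')/\tau}\Big). \tag{18}$$

Fix an integer $C\ge2$ with $c_1\sqrt C\ge6$. Call a pair of distinct elements of $D$ *far* if their distance exceeds $C\tau$, *near* if it is below $2\tau/C$, and *intermediate* otherwise. Apply Lemma 2 with $r=C\tau=o(L)$, and choose a common hub between the two members of each intermediate pair.

Say that $y'$ is a *rival* of $y$ if the pair is far or near, or if it is intermediate and its hub $x$ satisfies $d_1(x,y')\le d_1(x,y)$. Say that $y$ is *bad* if $\Phi(y')=\Phi(y)$ for some rival $y'$ of $y$. In every pair, at least one member is a rival of the other. Thus $\Phi$ is injective on the elements that are not bad. By Markov's inequality, it suffices to prove that each $y$ is bad with probability at most $k^{-2}$. There are three cases.

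1. *Far rivals.* By (18), they contribute at most $N\cdot N^{-6}$.

2. *Near rivals.* They exist only if $\beta<\tau/C$, which implies $\tau\le2t$. The function $\sqrt d\ln(4ek/d)$ increases on $[1,k]$. For $1\le d<2\tau/C$ and large $k$, (3) and (4) therefore give
$$\ln\mathrm{vol}(d)\le\sqrt d\,\sqrt{\frac{2\tau}C}\,\ln\frac{2eCk}\tau\le\frac{3}{\sqrt C}\,L\sqrt{\frac d\tau}\le\frac{c_1}2L\sqrt{\frac d\tau}.$$
Summing (18) over these distances bounds the contribution by
$$k\exp\Big(-\frac{c_1L}{2\sqrt\tau}\Big)\le k\exp\Big(-\frac{c_1}{2}\sqrt{L\ell/3}\Big).$$
Here $L\ell/\ln^2k\to\infty$. Indeed, either $L\ge\sqrt k$, or $\ell\ge\frac12\ln k$ and we use $L/\ln k\to\infty$.

3. *Intermediate rivals.* Group them by their hub $x\in\mathcal H(y)$. For a nonempty group, $\tau/C\le d_1(x,y)\le C\tau$, and all its members are within distance $d_1(x,y)$ of $x$. Put $\kappa=\min(1,d_1(x,y)/\tau)\ge1/C$. By Lemma 1, the group has at most $e^{(1+\eta)\kappa L}$ members for large $k$. Lemma 5 bounds its contribution by $2e^{-cL}$. There are only $e^{o(L)}$ groups, so the total is at most $e^{-cL+o(L)}$.

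Each contribution is $o(k^{-2})$, which proves the first assertion. The upper layers can assign the correct category to every element of a set on which $\Phi$ is injective. Since $\eta$ is arbitrary, the second assertion follows. $\square$

Together, these bounds give the main result.

**Theorem 3**

(a) *For admissible parameters and any errors $\varepsilon\to0$ with $\varepsilon\ge1/k$,*
$$B_\varepsilon(k,N,\beta)\sim\frac{n-1}{V-1}\sqrt{\frac{3k}{2\pi(t+\beta)}}\;\ln N.$$
*In particular,*
$$B_\varepsilon(k,N,0)\sim\frac{n-1}{V-1}\sqrt{\frac3{2\pi}\,k\ln N\,\ln\frac k{\ln N}}.$$

(b) *For each fixed $0<\varepsilon<1/2$ there is a constant $C$ such that, for large $k$ and uniformly over $k^C\le N\le n^k$,*
$$B_\varepsilon(k,N,0)\in\Theta\left(\sqrt{k\ln N\,\ln\Big(2+\frac k{\ln N}\Big)}\right).$$

*Proof* Part (a) is immediate from Theorems 1 and 2.

For (b), there is $0<c<1/2$ such that $(\frac12-\varepsilon)m^*\le B_\varepsilon(k,N,0)\le2m^*$ whenever $k\ge2$ and $c^{-1}\ln k\le L\le ck$. Otherwise, counterexamples with $c\to0$ would form an admissible sequence that contradicts Theorem 1 or Theorem 2. This proves (b) for $L\le ck$, with $C=1/c$.

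For $L>ck$, monotonicity in $N$ gives the lower bound $\Omega(k)$. Conversely, $(n-1)k$ units distinguish all the inputs, by placing a jump between each two consecutive values of each coordinate, as in [6]. $\square$

For threshold networks, the same formula gives the least possible *width*, that is, the size of the largest hidden layer.

**Corollary 1** *Let $V=2$, let the parameters be admissible, and let $\varepsilon\to0$ with $\varepsilon\ge k^{-1/2}$. The least width with which threshold networks of unrestricted depth approximate all the tasks of Definition 4 within error $\varepsilon$ is $(1+o(1))m^*$.*

*Proof* Theorem 1 gives the lower bound. For the upper bound, take a first layer with $m\sim m^*$ units from Theorem 2. Its outputs on the subset where it is injective are at most $N$ binary vectors of dimension $m$. The parameters $(m,N,0)$ are admissible, because $m\le k$ and $L/m=O(\sqrt{\tau/k})$. A second application of Theorem 2 gives a second layer with $m'=o(m)$ units. The two layers together are injective outside a fraction $1/k+1/m\le\varepsilon$ of the domain.

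Each further layer has $m'+2$ units. It copies the $m'$ bits, tests whether they equal one stored pattern of category $1$, and keeps the disjunction of the earlier tests. All these operations are threshold functions. $\square$

The last theorem allows no error. It improves the bound $O(\sqrt k\ln N)$ of [9] whenever $N$ is superpolynomial in $k$.

**Theorem 4** *Let $2\le k\le N\le n^k$. For every $D\subseteq S$ with $|D|\le N$, there is a first layer that is injective on $D$ and has*

$$O\left(\sqrt{k\ln N\ln k}\;\ln\Big(2+\frac{\ln N}{\ln k}\Big)\right)$$

*units.*

*Proof* Consider the scales $s=1,2,4,\dots$ with $s\le L/\ln k$. Assign each pair of distinct elements of $D$ to the largest scale that does not exceed their distance. It suffices to separate the pairs of one scale $s$ with $O(\sqrt{kL\ln k})$ units.

These pairs have at most $k^{6s}$ different vectors $y-y'$. For the largest scale, this follows from $N^2\le k^{4s}$. For the others, it follows from $\mathrm{vol}(2s)\le(2k+1)^{2s}$. Each of these vectors has Euclidean norm at least $\sqrt s$.

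Take $r=\lceil60s\ln k\rceil=O(L)$ independent standard Gaussian vectors $g_1,\dots,g_r$. For one difference vector, each inequality $|g_j\cdot(y-y')|\ge\sqrt s/4$ has probability at least $0.8$. By Hoeffding's inequality, at least $r/2$ of them hold, except with probability $e^{-0.18r}\le k^{-10s}$.

A chi-square variable with $r$ degrees of freedom exceeds $z$ with probability at most $2^{r/2}e^{-z/4}$. So each $y\in D$ satisfies $\sum_j(g_j\cdot y)^2\le n^2k(2r+8L)$, except with probability $N^{-2}$. Since $k^{-4s}+1/N<1$, we can fix vectors with both properties for all these differences and all $y\in D$.

For a suitable $R=O(\sqrt{kL/r})$, each $y\in D$ now has $|g_j\cdot y|>R$ for fewer than $r/4$ indices $j$. Every pair of scale $s$ therefore has an index $j$ for which both projections lie in $[-R,R]$ and differ by at least $\sqrt s/4$. For every $j$, place a unit with a jump at each multiple of $\sqrt s/5$ in $[-R,R]$. These units separate all the pairs of scale $s$. Their number is at most

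$$r\left(\frac{10R}{\sqrt s}+1\right)=O\big(\sqrt{kL\ln k}+L\big)=O\big(\sqrt{kL\ln k}\big),$$

where we used $L\le k\ln n$. $\square$

## 5 Conclusions

Theorem 3 answers the question of [6] about partial functions for all domains larger than a fixed power of the dimension. Up to a logarithmic factor, the base is the geometric mean of the dimension $k$ and the information $\ln N$ needed to name an input. The linear relation is the end of this law where $\ln N$ is proportional to $k$. Every subexponential domain can be compressed by the first layer, apart from a vanishing fraction of its elements. In the worst case, however, one layer of monotone units with fixed precision cannot come close to $\ln N$ outputs.

The scope of the results depends on three assumptions.

1. The alphabet and the precision are fixed as $k$ grows. The factor $1/(V-1)$ shows that the hypothesis of finite precision cannot be dropped from the lower bound.
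2. The upper layers see the input only through the first layer. Their depth and size are unrestricted.
3. The error is measured on the domain $D$. For $\beta>0$, the upper bound concerns the centers of the separated balls, and not all the inputs inside them.

The errorless problem is not settled with the same precision. Theorems 3(b) and 4 give $B_0(k,N,0)\in\Theta(\sqrt k\ln k)$ when $N$ is a sufficiently large fixed power of $k$. They leave a factor $O(\ln\ln N)$ for larger $N$ up to $\exp(k^{1-c})$, for any fixed $c>0$. Beyond that, they leave a factor $O(\ln^{3/2}k)$.

The following questions remain open.

- Does errorless classification need asymptotically more first-layer units than classification with error $1/k$?
- For fixed $\varepsilon$, Theorems 1 and 2 place $B_\varepsilon/m^*$ asymptotically between $1-2\varepsilon$ and $1$. What is the exact dependence on $\varepsilon$?
- The hub lists of Lemma 2 are no longer negligible when $\beta$ is comparable to $\ln N$. Does the leading constant change there?
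- The optimal layer is dense. How does the law change when each unit reads few input terms, as in convolutional networks?

## References

1. Barndorff-Nielsen, O., Kent, J., Sørensen, M.: Normal variance-mean mixtures and z distributions. Int. Stat. Rev. **50**(2), 145–159 (1982)
2. Baum, E.B.: On the capabilities of multilayer perceptrons. J. Complex. **4**(3), 193–215 (1988)
3. Cohen, E., Halperin, E., Kaplan, H., Zwick, U.: Reachability and distance queries via 2-hop labels. SIAM J. Comput. **32**(5), 1338–1355 (2003)
4. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. **EC-14**(3), 326–334 (1965)
5. Goldstein, L.: Bounds on the constant in the mean central limit theorem. Ann. Probab. **38**(4), 1672–1689 (2010)
6. Grillo, S.A.: A linear relation between input and first layer in neural networks. Ann. Math. Artif. Intell. **87**, 361–372 (2019)
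7. Klein, I., Mangold, B., Doll, M.: Cumulative paired φ-entropy. Entropy **18**(7), 248 (2016)
8. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Mach. Learn. **2**(4), 285–318 (1988)
9. Melkman, A.A., Guo, S., Ching, W.-K., Liu, P., Akutsu, T.: On the compressive power of Boolean threshold autoencoders. arXiv:2004.09735 (2020)
10. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
11. O'Neil, P.E.: Hyperplane cuts of an n-cube. Discrete Math. **1**(2), 193–195 (1971)
12. Peres, Y.: Noise stability of weighted majority. arXiv:math/0412377 (2004)
13. Rajput, S., Sreenivasan, K., Papailiopoulos, D., Karbasi, A.: An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724 (2021)
14. Shannon, C.E.: Certain results in coding theory for noisy channels. Inf. Control **1**(1), 6–25 (1957)
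15. Vershynin, R.: Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938 (2020)
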